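# *There and Back-Project Again:* The Price of One Bit per Entry in Iterative Reconstruction

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We study iterative reconstruction when both the data and the stored operator are coarsely quantized. The decoder keeps on average one bit per entry of a real sensing matrix $\Phi$. It only observes dithered 1-bit readings of rotated residuals $y-\Phi u$, which the sensor forms on request. We show that, for any full-rank $\Phi$ of large enough rank $n$ and condition number $\kappa\le 2^n$, any accuracy is reached with $2^{O(\sqrt{\log\kappa})}$ readings, up to logarithmic factors in the dimension and the accuracy. We also prove that this rate is optimal: on $n\times n$ matrices, every decoder needs $2^{\Omega(\sqrt{\log\kappa})}$ readings in the worst case, as long as $\log\kappa\le\log^2 n$. Both bounds extend to larger bit budgets. With a constant number of bits per entry, the scheme also recovers sparse signals when the whitened matrix has the restricted isometry property (RIP).

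## 1 Introduction

In quantized compressive sensing, a random dither lets a single projected back-projection estimate a sparse signal from coarse measurements [2]. Feuillen, Davies, Vandendorpe and Jacques [1] observed that the matrix used in this back-projection can be binarized as well. The resulting mismatch is far larger than the theory of mixed operators [3] tolerates. Their estimate, called QPBPQ, relies on the RIP and improves only when measurements are added. They close by proposing to quantize an iterative algorithm.

Iterating with a quantized matrix and fixed quantized data leaves an error floor [4]. Feedback to the quantizer removes the floor if the decoder knows the matrix exactly [5]. Iterative refinement [6, 7] combines feedback with a low-precision inverse, but its guarantees need a word length proportional to $\log\kappa$. At the other extreme, a solver that stores nothing about the matrix needs polynomially many products in $\kappa$ in large dimension, even if these products are exact [8]. This paper determines what one stored bit per entry achieves between these two extremes.

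Our work is also connected to memory-constrained optimization. Splitting the variables into nested blocks saves memory in cutting-plane methods [9], at a cost in oracle calls that is at least polynomial in the dimension. The lower bounds of [10, 11] concern nonlinear oracles and subquadratic memory, *i.e.*, much less than one bit per entry. We borrow the nested blocks from [9] and the idea of a hard instance with many nested scales from [11]. Exact arithmetic allows compact inverses [12] and bit complexity logarithmic in $\kappa$ [13], but those methods do not work from quantized residuals.

We make three claims.

- (*i*) One bit per entry and 1-bit readings suffice to solve full-rank systems with $2^{O(\sqrt{\log\kappa})}$ readings, up to logarithmic factors (Theorem 1, for large rank $n$ and $\kappa\le2^n$). To our knowledge, no $\kappa^{o(1)}$ bound was known in this setting.
- (*ii*) On square matrices with $\log\kappa\le\log^2n$, no scheme improves the order of this exponent (Theorem 2). Moreover, for $\kappa=n$, a polylogarithmic number of 1-bit readings requires $\Omega(\log\kappa/(\log\log\kappa)^2)$ bits per entry. The classical word length is thus nearly necessary for fast convergence.
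- (*iii*) If the whitened matrix has the RIP, a constant number of bits per entry gives sparse recovery with no error floor at a fixed number of rows (Corollary 1).

## 2 System Model & Reconstruction

Logarithms are in base 2, and $\|\cdot\|$ is the Euclidean or spectral norm. The symbols $C,c>0$ denote absolute constants whose values can vary.

Let $\mathcal M_\kappa$ be the set of $\Phi\in\mathbb R^{m\times N}$ whose $n:=\min(m,N)$ singular values lie in $[1/\kappa,1]$, and put $L:=\log\kappa$. The sensor holds
$$y=\Phi x,\qquad \|y\|\le1 .$$

As in [1, 2], we use the entrywise quantizer $\mathcal Q_\alpha(v):=\alpha\lfloor (v+\xi)/\alpha\rfloor+\alpha/2$, where the entries of $\xi$ are independent and uniform on $[-\alpha/2,\alpha/2)$. It is unbiased, and its error is at most $\alpha$ per entry.

In a **$\beta$-bit reading**, the decoder chooses a gain $\gamma\in\mathbb R$, a vector $u\in\mathbb R^N$ and an orthogonal matrix $H$. The sensor forms
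$$\zeta=H(\gamma y-\Phi u).$$
If $\|\zeta\|_\infty\le(2^\beta-1)/2$, it returns $\mathcal Q_1(\zeta)$ with a fresh dither, so each coordinate takes one of $2^\beta$ values. Otherwise it only reports an overload. For $\beta=1$ this is the binary regime of [1]. Our algorithm uses $H$ only to flatten the residual.

A **scheme** with parameters $(b,\beta,T)$ has two parts. An encoder maps $\Phi$ to a string of at most $b\,mN$ bits. A randomized decoder receives this string, makes at most $T$ adaptive $\beta$-bit readings, and outputs $\hat x$. It reaches **accuracy** $\varepsilon$ if $\|y-\Phi\hat x\|\le\varepsilon$. For $m\ge N$, this implies $\|x-\hat x\|\le\kappa\varepsilon$.

Unlike in [1], the sensor is inside the loop. The budget counts all stored information about $\Phi$, but not the decoder's arithmetic or working memory.

Our decoder is an **iterated quantized back-projection** (IQBP). Starting from $u=0$, it repeats
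$$u\leftarrow u+\Psi_j\,\hat r. \tag{1}$$
Here $\hat r$ estimates $y-\Phi u$ from readings, $\Psi_1,\dots,\Psi_J$ are stored low-rank matrices, and the index $j$ follows a schedule that does not depend on $y$.

The square root arises as follows. We cut the spectrum into $J$ levels. Each level needs a matrix of order $n/J$ with about $L/J$ bits per entry, which gives $n^2L/J^2$ bits in total. Each level also multiplies the number of steps by a constant.

## 3 Bound on Iterated Quantized Back-Projection

**Theorem 1.** *Let $n$ exceed an absolute constant, and let $1\le b\le L\le n$, $\beta\ge1$ and $0<\varepsilon\le1/3$. Set*
$$\Delta:=\sqrt{L/b}\;\log\big(2+\min\{b,\sqrt{bL}/\beta\}\big).$$
*For every $\Phi\in\mathcal M_\kappa$, IQBP stores at most $b\,mN$ bits. For every $y$ in the range of $\Phi$ with $\|y\|\le1$, it reaches accuracy $\varepsilon$ with probability at least $1-\varepsilon$ using*
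$$T\le 2^{C\Delta}\log(1/\varepsilon)\log^2(m/\varepsilon)$$
*readings. In particular, $\Delta=O(\sqrt{\log\kappa})$ when $b=\beta=1$.*

A loss of $\log n$ bits per level would destroy this rate. The main task is therefore to obtain a block elimination whose constants do not depend on the dimension.

### Storing matrices

If a $p\times q$ matrix $Z$ has independent centred entries bounded by $\alpha$, then [14, Thm. 4.4.5]
$$\mathbb P\big(\|Z\|>C\alpha(\sqrt p+\sqrt q+t)\big)\le2e^{-t^2}. \tag{2}$$

**Lemma 1.** *If $M\in\mathbb R^{p\times q}$, $\|M\|\le1$ and $0<\delta\le1$, then some $\tilde M$ with $\|\tilde M-M\|\le\delta$ can be stored in $Cpq\log(2/\delta)$ bits.*

*Proof.* Take $\tilde M=\mathcal Q_\alpha(M)$ with $\alpha=c\delta/\sqrt{p+q}$. By (2), some dither gives error at most $\delta$. Then $\|\tilde M\|_F^2\le4\min(p,q)$, so the half-integers $\tilde M_{ij}/\alpha$ have mean square at most $C/\delta^2$. Encode each half-integer $k$ by a prefix code of length $C\log(2+k^2)$, and apply Jensen's inequality. ∎

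Write $M_{(k)}$ for the leading $k\times k$ block of $M$. For square $M$, set $\chi(M):=\min_k\sigma_{\min}(M_{(k)})$. We use two row selection results for a matrix $U\in\mathbb R^{p\times k}$ with orthonormal columns.

- **(S1)** [15] For $0<\delta<1$, some $\lfloor(1-\delta)^2k\rfloor$ rows of $U$ form a matrix of full row rank whose singular values are at least $\delta\sqrt{k/p}$.
- **(S2)** [16] For $k<q\le p$, some $q$ rows of $U$ form a matrix whose $k$ singular values are at least $(1-\sqrt{k/q})/(1+\sqrt{p/q})$.

**Lemma 2.** *For every rate $\omega>0$ there is $c_\omega>0$ such that the following holds for all large $n$ and all $p\ge n$. For every $U\in\mathbb R^{p\times n}$ with orthonormal columns, some $O\in\mathbb R^{p\times n}$ with orthonormal columns can be stored in $\omega pn$ bits and satisfies $\chi(O^TU)\ge c_\omega$.*

*Proof.* The triangular form of the QR factorization gives two facts:

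- (a) If $O$ is obtained from $F$ by Gram–Schmidt, then $\chi(O^TU)\ge\chi(F^TU)/\|F\|$.
- (b) If $M$ is invertible with QR factorization $M=UR$, then $\chi(O^TM)\ge\chi(O^TU)\,\sigma_{\min}(M)$.

*Square case.* Apply Lemma 1 to $U$ with $\delta=1/2$. By (a), the claim holds at some constant rate with $c_\omega=1/3$. It remains to show that the claim at rate $\omega$ implies the claim at rate $3\omega/4$.

Let $k=\lfloor n/2\rfloor$, and let $U_1$ contain the first $k$ columns of $U$. By (S1), there is a matrix $E$ of $\lfloor(1-\delta)^2k\rfloor$ distinct coordinate vectors with $\sigma_{\min}(U_1^TE)\ge\delta/2$. Let $Z$ be an orthonormal basis of the orthogonal complement of the range of $U_1^TE$. It has at most $\delta n+1$ columns. The square matrix $U_1^T[E,\,U_1Z]=[U_1^TE,\,Z]$ has singular values at least $\delta/2$.

Store $U_1Z$ with error $\delta/4$, and let $F$ be the resulting approximation of $[E,\,U_1Z]$. Then $\sigma_{\min}(U_1^TF)\ge\delta/4$ and $\|F\|\le2$. Storing $F$ takes $n+Cn(\delta n+1)\log(8/\delta)$ bits. This is at most $\omega n^2/8$ for small $\delta=\delta(\omega)$ and large $n$.

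Apply Gram–Schmidt to the columns of $F$ and then to the coordinate vectors. This gives an orthogonal matrix $O_0$ such that $W:=O_0^TU$ satisfies $\sigma_{\min}(W_{(k)})\ge\delta/8$. Let $S$ be the Schur complement of $W_{(k)}$ in $W$. Since $S^{-1}$ is a block of $W^{-1}$, we have $\sigma_{\min}(S)\ge1$.

By the claim at rate $\omega$ and (b), we can store orthogonal $O',O''$ with
$$\chi(O'^TW_{(k)})\ge c_\omega\delta/8,\qquad\chi(O''^TS)\ge c_\omega .$$
Set $O=O_0\operatorname{diag}(O',O'')$. The first inequality controls the leading blocks of $O^TU$ of order at most $k$. In the leading block of order $k+l$, the Schur complement of the first $k$ rows and columns is $(O''^TS)_{(l)}$. By the block LDU factorization, the inverse of this block has norm at most $(1+8/\delta)^2\max(8/\delta,1/c_\omega)$. The total storage is at most $\omega(n^2+1)/2+\omega n^2/8\le3\omega n^2/4$.

*Rectangular case.* Fix a small $\delta=\delta(\omega)$. If $p<4n/\delta$, complete $U$ to an orthogonal matrix, use the square case at rate $\omega\delta/4$, and keep the first $n$ columns.

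Otherwise, (S2) gives a set $I$ of $\lceil\delta p\rceil$ rows with $U_I^TU_I\succeq(\delta/16)\,\mathrm{Id}$. Store $U_I$ with error $\delta/32$, and pad it with zero rows to get $F$. Then $\chi(F^TU)\ge\delta/32$ and $\|F\|\le2$, so (a) applies. The storage is $p+C\delta pn\log(64/\delta)\le\omega pn$. ∎

### Splitting the spectrum

Set
$$J:=\lceil C_0\sqrt{L/b}\rceil,\qquad h:=\min\{\sqrt{bL},\ \beta+\sqrt{L/b}\}\ge1,\qquad\theta:=2^{-h},$$
where $C_0$ is a large constant fixed below. Choose $0=n_0<\dots<n_J=n$ with gaps at most $2n/J$. Let $\lambda_0=1$, and let $\lambda_j$ be $\sigma_{n_j}(\Phi)$ rounded down to a power of two.

Let $\Phi=U\Sigma V^T$ be a thin SVD with decreasing singular values. We apply Lemma 2 twice at rate $1/4$, with constant $c_0\le1$.

1. Choose $O_1\in\mathbb R^{m\times n}$ with $\chi(O_1^TU)\ge c_0$, and complete it by Gram–Schmidt to an orthogonal matrix $\bar O_1$.
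2. Factor $\Phi^TO_1=QR$, and choose $O_2\in\mathbb R^{N\times n}$ with $\chi(O_2^TQ)\ge c_0$.

These bases cost at most $mN/2$ bits. Put $A:=\bar O_1^T\Phi O_2\in\mathbb R^{m\times n}$.

Let $\Pi_j$ be the projection of $\mathbb R^m$ along the first $n_j$ columns of $A$ onto the vectors whose first $n_j$ coordinates vanish. In particular, $\Pi_0=\mathrm{Id}$. The next lemma is a dimension-free form of rank-revealing elimination [17].

**Lemma 3.** *The $\Pi_j$ are well defined. For an absolute constant $\Lambda\ge2$,*
$$\|A_{(n_j)}^{-1}\|\le\Lambda/\lambda_j,\qquad\|\Pi_j\|\le\Lambda,\qquad\|\Pi_jA\|\le\Lambda\lambda_j .$$

*Proof.* The case $j=0$ is trivial. Let $k=n_j\ge1$, $\sigma=\sigma_k(\Phi)$ and $W=\bar O_1^TU$. The subscript $[k]$ denotes the first $k$ rows.

Computing the Gram matrix of the first $k$ rows of $\bar O_1^T\Phi$ in two ways gives
$$R_{(k)}^TR_{(k)}=W_{[k]}\Sigma^2W_{[k]}^T\succeq c_0^2\sigma^2\,\mathrm{Id}.$$
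Moreover, $A_{[k]}=R_{(k)}^T(Q^TO_2)_{[k]}$. Hence
$$\|A_{(k)}^{-1}\|\le1/(c_0^2\sigma),\qquad\|A_{(k)}^{-1}A_{[k]}\|\le1/c_0 .$$

For $v\in\mathbb R^n$, write $Av=Wt$ with $t=\Sigma V^TO_2v$. The last $n-k$ coordinates of $t$ have norm at most $\sigma\|v\|$. Since $\sigma_{\min}(W_{(k)})\ge c_0$, the first $k$ have norm at most $(\|(Av)_{[k]}\|+\sigma\|v\|)/c_0$. Thus
$$\|Av\|\le\tfrac2{c_0}\big(\|(Av)_{[k]}\|+\sigma\|v\|\big). \tag{3}$$

We have $\Pi_jr=r-A\binom{A_{(k)}^{-1}r_{[k]}}{0}$, so (3) gives $\|\Pi_j\|\le5/c_0^3$. Likewise, $\Pi_jAv=Av'$ with $\|v'\|\le2\|v\|/c_0$ and $(Av')_{[k]}=0$, so (3) gives $\|\Pi_jA\|\le4\sigma/c_0^2$. Take $\Lambda=8/c_0^3$. ∎

Let $E_j$ be the matrix of coordinate vectors $n_{j-1}+1,\dots,n_j$, in $\mathbb R^n$ or $\mathbb R^m$ as needed. The pivot $B_j:=E_j^T\Pi_{j-1}AE_j$ is the Schur complement of $A_{(n_{j-1})}$ in $A_{(n_j)}$. Therefore $\|B_j\|\le\Lambda\lambda_{j-1}$ and $\|B_j^{-1}\|\le\Lambda/\lambda_j$.

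Put $\mu:=9\Lambda^2$. Apply Lemma 1 to $(\lambda_j/\Lambda)B_j^{-1}$ with $\delta=\theta\lambda_j/(\mu\Lambda^2\lambda_{j-1})$. After rescaling, we obtain $X_j$ with
$$\|\mathrm{Id}-B_jX_j\|\le\theta/\mu,\qquad\|X_j\|\le2\Lambda/\lambda_j. \tag{4}$$
The terms $\log(\lambda_{j-1}/\lambda_j)$ sum to at most $L+1$. All the $X_j$ together thus cost
$$C(n/J)^2(Jh+L)\le Cbn^2/C_0$$
bits. Fix $C_0$ so that this is at most $bn^2/4$. The $\lambda_j$ cost $O(J\log(2L))$ further bits, so the budget $b\,mN$ is respected. The back-projections in (1) are
$$\Psi_j:=O_2E_jX_jE_j^T\bar O_1^T .$$

### The schedule

We work with the rotated residual $r=\bar O_1^T(y-\Phi u)$, and rotate its estimate $\hat r$ accordingly. Since $r$ lies in the range of $A$, we have $\Pi_Jr=0$. Hence
$$r=\sum_{i=1}^Jr_i,\qquad r_i:=(\Pi_{i-1}-\Pi_i)r .$$
The kernels of the $\Pi_i$ increase and their ranges decrease. It follows that $E_j^Tr_i=0$ for $i>j$, and that $\Pi_jr_j=0$.

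Put $g_j:=E_j^Tr_j$. The vector $r_j-E_jg_j$ is fixed by $\Pi_j$, so $r_j=(\mathrm{Id}-\Pi_j)E_jg_j$ and
$$\|r_j\|\le(1+\Lambda)\|g_j\|. \tag{5}$$

Let $k_i:=\lceil h^{-1}\log(\mu\lambda_{i-1}/\lambda_i)\rceil\ge1$. IQBP keeps integer counters $z_1,\dots,z_J$, initially zero. One **step** is as follows.

1. Let $z=\max_iz_i$, and let $j$ be the smallest index with $z_j=z$.
2. Obtain $\hat r$ with $\|\hat r-r\|\le\theta2^{hz}$, and apply (1) with $\Psi_j$.
3. Set $z_j\leftarrow z-1$. For each $i<j$, set $z_i\leftarrow z+k_i+\dots+k_j$.

**Lemma 4.** *At all times, $\|r_i\|\le\mu^i2^{hz_i}$ for every $i$. In particular, $\|r\|\le2\mu^J2^{hz}$.*

*Proof.* Initially $\|r_i\|\le2\Lambda\le\mu$. Consider a step, and put $a=\mu^j2^{hz}$. Since $z_i\le z-1$ for $i<j$,
$$\|E_j^T\hat r-g_j\|\le\sum_{i<j}\|r_i\|+\theta2^{hz}\le3\theta a/\mu .$$
The step subtracts $AE_jv$ from $r$, where $v=X_jE_j^T\hat r$ satisfies $\|v\|\le4\Lambda a/\lambda_j$.

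- For $i>j$, the component $r_i$ is unchanged, because $\Pi_lAE_j=0$ for $l\ge j$.
- The vector $g_j$ becomes $g_j-B_jv$, whose norm is at most $7\theta a/\mu$ by (4). By (5), the new $r_j$ has norm at most $\theta a$.
- For $i<j$, Lemma 3 bounds the new $\|r_i\|$ by
$$a+2\Lambda\lambda_{i-1}\|v\|\le\mu a\lambda_{i-1}/\lambda_j\le\mu^i2^{h(z+k_i+\dots+k_j)}.\qquad∎$$

### Proof of Theorem 1

*Number of steps.* Suppose all counters are at most some integer $z$. Call a *$j$-pass* the steps taken until $z_1,\dots,z_j\le z-1$. It selects only levels up to $j$. Let $P_j$ be its maximal length, with $P_0=0$.

A $j$-pass begins with a $(j-1)$-pass, followed by at most one step at level $j$. After that step, $k_1$ 1-passes, then $k_2$ 2-passes, and so on up to $k_{j-1}$ $(j-1)$-passes bring all counters to at most $z+k_j$. Another $k_j+1$ $(j-1)$-passes complete the $j$-pass. With $S_j:=1+\sum_{i\le j}k_iP_i$, we get
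$$P_j\le S_{j-1}+(k_j+2)P_{j-1}\le(k_j+3)S_{j-1},\qquad S_j\le(k_j+2)^2S_{j-1}.$$
We have $\sum_jk_j\le CJ+2L/h$ and $L/(hJ)\le1+\min\{b,\sqrt{bL}/\beta\}$. The AM–GM inequality gives
$$P_J\le\prod_j(k_j+2)^2\le2^{C\Delta}.$$
By Lemma 4, $C(J+\log(1/\varepsilon))$ successive $J$-passes reach accuracy $\varepsilon$. The total number of steps is thus $P\le2^{C\Delta}\log(1/\varepsilon)$.

*Readings per step.* The decoder knows that $\|r\|\le M:=2\mu^J2^{hz}$. Following [18], it takes for $H$ the orthogonal Hartley matrix, whose entries are at most $\sqrt{2/m}$ in magnitude, times a diagonal matrix of fresh random signs. Let
$$t^2=4\ln(4mP/\varepsilon),\qquad\alpha=\frac{2tM}{(2^\beta-1)\sqrt m}.$$
The decoder reads $H(y-\Phi u)/\alpha$ a total of $k$ times, averages the results, and multiplies by $\alpha H^T$.

By Hoeffding's inequality, an overload has probability at most $2me^{-t^2/4}$. Without overload, the same inequality bounds the error by
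$$\alpha t\sqrt{m/k}\le4t^22^{-\beta}M/\sqrt k,$$
except with probability $2me^{-2t^2}$. Therefore $k=\lceil64t^4\mu^{2J}4^{h-\beta}\rceil$ readings provide the estimate required in a step, with failure probability at most $\varepsilon/P$.

Since $h-\beta\le J$, we have $k\le2^{C\Delta}\log^2(m/\varepsilon)$. A union bound over the $P$ steps finishes the proof. ∎

### Sparse signals

Recall that $\bar\Phi$ has the RIP$(s,\delta)$ if $\big|\frac1m\|\bar\Phi v\|^2-\|v\|^2\big|\le\delta\|v\|^2$ for all $s$-sparse $v$.

**Corollary 1.** *Let $m$ be large, $s\log(eN/s)\le m\le N$, $1\le L\le m$ and $0<\varepsilon\le1/3$. Suppose that $\Phi\in\mathcal M_\kappa$ and that $\sqrt N(\Phi\Phi^T)^{-1/2}\Phi$ has the RIP$(3s,1/10)$. With $CmN$ stored bits, each $s$-sparse $x$ with $\|x\|\le1$ is recovered to error $\varepsilon$, with probability at least $1-\varepsilon$, from $2^{C\sqrt L}\log^4(N/\varepsilon)$ 1-bit readings.*

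*Proof.* Let $\mathsf P=QQ^T$ be the orthogonal projector onto the row space of $\Phi$. Store the data of Theorem 1 for $b=1$, together with $K=\mathcal Q_\alpha(\mathsf PO_2)$ for $\alpha=c/\sqrt N$. By (2) and a union bound, we can choose the dither so that any $3s$ rows of $K-\mathsf PO_2$ have norm at most $\frac{c_0}{40}\sqrt{m/N}$. As in Lemma 1, $K$ costs $CmN$ bits.

Start from $x_0=0$. Suppose that $x_t$ is $s$-sparse and that $e:=2^t(x-x_t)$ has norm at most 1. Readings for the right-hand side $\Phi e=2^t(y-\Phi x_t)$ are available. Run IQBP on it with accuracy $\min\{\varepsilon^2,m/(20N\kappa)\}$. The output has the form $O_2v$ and satisfies
$$\|\mathsf P(O_2v-e)\|\le\frac m{20N},\qquad c_0\|v\|\le\|\mathsf PO_2v\|\le2\sqrt{m/N}.$$
Put $w=\frac NmKv$. For every set $S\supset\operatorname{supp}e$ with $|S|\le3s$, the RIP and the bounds above give
$$\|(w-e)_S\|\le\tfrac1{10}+\tfrac1{20}+\tfrac1{20}=\tfrac15 .$$
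Let $x_{t+1}$ keep the $s$ largest entries in magnitude of $x_t+2^{-t}w$. Take for $S$ the union of the supports of $x$, $x_t$ and $x_{t+1}$. Then $\|x-x_{t+1}\|\le2\cdot2^{-t}\|(w-e)_S\|\le2^{-t-1}$. Repeating this $\lceil\log(1/\varepsilon)\rceil$ times proves the claim. ∎

## 4 Bound on Any Quantized Reconstruction

**Theorem 2.** *Let $m=N=n\ge2$, $b\ge1$, $\beta\ge1$ and $1\le T\le cn/\log n$. Suppose that a $(b,\beta,T)$ scheme reaches accuracy $1/2$ with probability at least $2/3$, for every symmetric positive definite $\Phi\in\mathcal M_\kappa$ and every unit vector $y$. Then*
$$\log\kappa\le C\big(b\log^2(2T)+\beta\log(2T)\big).$$
*This holds even if the decoder knows $y$ exactly and learns each dither after the reading.*

Since the matrices are symmetric, readings of $\Phi^T$ would not help. Let $T^*$ be the least number of readings with which a scheme reaches accuracy $1/2$, with probability $2/3$, on all $n\times n$ matrices of $\mathcal M_\kappa$. Theorems 1 and 2 give the following.

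**Corollary 2.** *Let $n$ be large. If $b=\beta=1$ and $(\log\log n)^2\le L\le\log^2n$, then*
$$T^*=2^{\Theta(\sqrt{\log\kappa})}.$$
*If $b\ge1$, $\beta=\lceil\sqrt{bL}\rceil$, $L\le n$ and $(\log\log n)^2\le L/b\le\log^2n$, then $T^*=2^{\Theta(\sqrt{L/b})}$.*

To prove Theorem 2, we use a matrix with $J$ widely separated levels. A fast decoder must find near-null vectors of many levels while exploring few directions of each. We show that this event is too unlikely for $bn^2$ stored bits to account for it.

### The hard matrix

For a large constant $C_1$, set
$$J=\lceil2\log(14(T+1))\rceil,\quad\ell=C_1(bJ+\beta),\quad\rho=2^\ell,\quad d=\Big\lfloor\frac n{J+1}\Big\rfloor,\quad D=\Big\lfloor\frac d6\Big\rfloor .$$
For small $c$, the assumption on $T$ ensures $d\ge n/(2J)$, $D\ge d/7$ and $T+1\le D$. We assume $L\ge3J\ell$ and derive a contradiction.

Partition the coordinates into blocks $I_1,\dots,I_J$ of size $d$ and a remainder $I_{J+1}$. Let $\Gamma\in\mathbb R^{n\times n}$ have zero rows in $I_{J+1}$ and independent standard Gaussian entries elsewhere. Put $\sigma_p=\rho^{-2p}$ for $0\le p\le J+1$, and let $\Sigma$ be diagonal with value $\sigma_p$ on $I_p$. Define
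$$G=\mathrm{Id}+\frac{\Gamma}{12\sqrt n},\qquad\Phi=G^T\Sigma G=\sum_{p=1}^{J+1}\sigma_pG_p^TG_p ,$$
where $G_p$ and $\Gamma_p$ denote the rows in $I_p$.

With probability at least $1-e^{-n/2}\ge0.9$, we have $\|\Gamma\|\le3\sqrt n$. In that case $\|G\|\le5/4$ and $\|G^{-1}\|\le4/3$. The eigenvalues of $\Phi$ then lie in $[\rho^{-3J},1]$, so $\Phi\in\mathcal M_\kappa$.

Fix $\mathcal K\subset I_{J+1}$ whose size $K$ is a power of two in $(d/2,d]$. Run the decoder independently on each coordinate vector $y=\mathbf e_i$, $i\in\mathcal K$. These runs quantize at most $n':=nKT$ scalars.

Let $\tau=1/(21T^2)$. Call a scalar *fragile* if its dithered value is within $\tau$ of an integer. Given the past, this has probability $2\tau$. By Markov's inequality, the following event $\mathcal E$ has probability at least $0.9\,(\frac13-\frac1{10})>\frac15$:

- $\|\Gamma\|\le3\sqrt n$;
- at least $K/2$ runs reach accuracy $1/2$;
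- at most $20\tau n'$ scalars are fragile.

We work on $\mathcal E$ until the last part of the proof.

### Ordering the runs

Put $\nu=2^{\beta-1}\sqrt n$. To each reading $(\gamma,u,H)$ without overload, associate the *probe* $w=u/\nu$. The output of a successful run is one more probe.

Since $G^T\mathbf e_i=\mathbf e_i$, we have
$$G^{-T}(\gamma\mathbf e_i-\Phi u)=\gamma\mathbf e_i-\Sigma Gu. \tag{6}$$
A reading without overload has $\|\gamma\mathbf e_i-\Phi u\|\le\nu$. Hence every probe satisfies
$$\sigma_p\|G_pw\|\le4/3\qquad(1\le p\le J). \tag{7}$$

For $S\subset\mathcal K$, let $M_S$ be the sum of $ww^T$ over the probes of the runs in $S$. Define
$$f_p(S):=\frac1{2\ell}\log\det(\mathrm{Id}+\sigma_p^2M_S).$$
Clearly $f_{p-1}\ge f_p$. Each $f_p$ is subadditive in $S$, because positive semidefinite matrices satisfy
$$\det(\mathrm{Id}+M+M')\le\det(\mathrm{Id}+M)\det(\mathrm{Id}+M'). \tag{8}$$

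We first show that $f_J(\mathcal K)\ge D/2$. Let $X$ have as columns the $K'\ge K/2$ successful outputs. By (6), the rows of $\sigma_{J+1}X$ indexed by these runs form a matrix $\mathrm{Id}-F$, where each column of $F$ has norm at most $2/3$. As $\|F\|_F^2\le4K'/9$, at most $2K'/3$ singular values of $F$ exceed $5/6$. Therefore $\sigma_JX$ has at least $K'/3\ge D/2$ singular values no smaller than $\rho^2/6\ge\rho$. Since $M_{\mathcal K}\succeq XX^T$, the claim follows.

We now build sets $\mathcal K=S_J\supset\dots\supset S_0$ with $f_p(S_p)\ge D/2$. Given $S_p$, call level $p$ *narrow* if
$$\min\{(T+1)|S_p|,\ f_{p-1}(S_p)\}\le D. \tag{9}$$
If $p$ is narrow, set $S_{p-1}=S_p$. Otherwise $|S_p|\ge2$, and we split $S_p$ into two equal halves. By subadditivity, one half has $f_{p-1}>D/2$, and we take it as $S_{p-1}$.

An $a$-th halving requires $K2^{1-a}>D/(T+1)$, so $a\le\log(14(T+1))\le J/2$. Consequently, **at least $J/2$ levels are narrow**. Order the runs so that every $S_p$ is an initial segment.

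### Simulating the readings

A simulator replays the runs in this order, with the same coins and dithers. For each $p\le J$, it keeps a subspace $V_p$, initially $\{0\}$.

When a probe $w$ satisfies $\sigma_p\operatorname{dist}(w,V_p)>1/\rho$, the simulator adds $w$ to $V_p$. If $v$ is the new Gram–Schmidt direction, it queries the exact vectors $G_pv$ and $G_p^T(G_pv)$. It has no other access to $\Gamma$.

After these updates, it approximates $\Phi w$ by
$$\sum_{p\le J}\sigma_pG_p^TG_p\mathsf P_{V_p}w+\sigma_{J+1}G_{J+1}^TG_{J+1}w ,$$
where $\mathsf P_{V_p}$ is the orthogonal projector and $G_{J+1}$ is deterministic. The error is at most $(5/4)^2\sqrt J/\rho\le2\sqrt J/\rho$. So the simulator knows the argument $\zeta$ of each reading without overload up to an error $g$ with
$$\|g\|^2\le4^\beta Jn/\rho^2 .$$

The true and simulated readings differ by an integer *correction*. We bound it by separating fragile from robust coordinates, as in [1, 2]. If $|g_i|\le\tau$, the correction in coordinate $i$ vanishes unless that scalar is fragile, and then its magnitude is at most 1. If $|g_i|>\tau$, its magnitude is at most $|g_i|+1\le2g_i^2/\tau^2$. For large $C_1$, all corrections together thus have $\ell_1$ norm at most
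$$20\tau n'+\frac{2\cdot4^\beta Jn'}{\rho^2\tau^2}\le21\tau n'=\frac{n'}{T^2}.$$
The number of vectors in $\mathbb Z^{n'}$ obeying this bound is at most $(2e(1+T^2))^{n'/T^2}\le2^{4n^2}$.

A *hint* consists of a stored string, an order of the runs, the overload and success flags, and such a correction vector. The number of hints is at most
$$2^{bn^2+1}\cdot K!\cdot2^{K(T+1)}\cdot2^{4n^2}\le2^{8bn^2}. \tag{10}$$
On $\mathcal E$, one hint makes the simulator reproduce all the runs exactly. With any other hint the simulator is still defined, provided that it stops on an invalid input.

Let $v_{p,1},v_{p,2},\dots$ be the directions added to $V_p$. Let $\delta_{p,j}$ be the distance from $G_pv_{p,j}$ to the span of the earlier vectors $G_pv_{p,i}$. Define the score
$$Y:=\sum_{p\le J}\ \sum_{j\le D}\max\{0,\log(1/\delta_{p,j})\},$$
where absent directions contribute zero.

### The correct hint has a large score

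Fix a narrow level $p$, and consider $V_p$ just after the runs in $S_p$. Let $k$ be its dimension.

The $k$ added probes, multiplied by $\sigma_p$, have Gram determinant at least $\rho^{-2k}$. Since $\sigma_{p-1}=\rho^2\sigma_p$, this gives $f_{p-1}(S_p)\ge k$. We also have $k\le(T+1)|S_p|$. By (9), $k\le D$.

Let $W$ have as columns the vectors $\sigma_pw$, for the $q\le7(T+1)D$ probes of these runs. Let $E=[v_{p,1},\dots,v_{p,k}]$, and write $W=EZ+W'$ with $E^TW'=0$. The columns of $W'$ have norm at most $1/\rho$. Applying (8) to $W^TW=Z^TZ+W'^TW'$ gives
$$\log\det(\mathrm{Id}+ZZ^T)\ge2\ell f_p(S_p)-2q/\rho^2\ge D\ell-D .$$

Put $F=G_pE$, so that $\|F\|_F^2\le2k$. By (7), the columns of $FZ=G_p(W-W')$ have norm at most 2. Bounding a determinant by its trace through the AM–GM inequality,
$$\det(F^TF)\det(\mathrm{Id}+ZZ^T)\le(2+4q/k)^k\le(2+4q/D)^D .$$
(For $k=0$ the left side equals 1, and the last bound still holds.)

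Since $1+\log(2+4q/D)\le J\le\ell/2$, we obtain $\log\det(F^TF)\le-D\ell/2$. But $\det(F^TF)=\prod_{j\le k}\delta_{p,j}^2$. Each narrow level therefore contributes at least $D\ell/4$ to the score, and
$$Y\ge JD\ell/8. \tag{11}$$

### A fixed hint rarely has a large score

Now fix a hint, the coins and the dithers, and let $\Gamma$ be Gaussian with no conditioning on $\mathcal E$. The simulator is then a deterministic adaptive procedure that observes linear functions of the independent blocks $\Gamma_p$. We use Gaussian conditioning, as in [19].

Consider the moment before $v_{p,j}$ is queried, with $j\le D$. So far, $\Gamma_p$ has been observed only on the right along the vectors $v_{p,i}$ and on the left along the vectors $G_pv_{p,i}$, for $i<j$. Given the past, its compression to the orthogonal complements of these two families is still standard Gaussian.

Hence $\delta_{p,j}$ is the norm of a Gaussian vector with some mean and covariance $\mathrm{Id}/(144n)$, in a dimension $d'\ge d/2$. Bounding the density by its maximum, with $t_0:=\sqrt{d/(800n)}$, we get
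$$\mathbb P(\delta_{p,j}\le t\mid\text{past})\le(144e\,nt^2/d')^{d'/2}\le(t/t_0)^{d/2}\qquad(t\le t_0).$$
Integrating this tail gives
$$\mathbb E\big[\max\{1,1/\delta_{p,j}\}^{d/4}\mid\text{past}\big]\le2t_0^{-d/4}\le2(1600J)^{d/8}.$$

The variable $2^{dY/4}$ is a product of at most $JD$ such factors. Conditioning successively and applying Markov's inequality, we find for large $C_1$ that
$$\mathbb P(Y\ge JD\ell/8)\le\big(2(1600J)^{d/8}2^{-d\ell/32}\big)^{JD}\le2^{-JDd\ell/64}\le2^{-9bn^2}.$$
The last step uses $JDd\ell\ge n^2\ell/(28J)\ge C_1bn^2/28$.

By (10), the probability that some hint satisfies (11) is at most $2^{-bn^2}$. On $\mathcal E$ the correct hint satisfies (11), and $\mathbb P(\mathcal E)>1/5$. This contradiction shows that $L<3J\ell$, which proves Theorem 2. ∎

## 5 Conclusion

When the sensor can return quantized residuals, one stored bit per entry causes no error floor. Its price is paid in readings: $2^{\Theta(\sqrt{\log\kappa})}$ of them for square systems, in the range of Corollary 2. The constants in our construction are large, and we have not tested it numerically.

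Two questions remain open. With 1-bit readings and growing $b$, the exponents in our two bounds differ by a factor of order $\log(2b)$. Also, our lower bound concerns unstructured signals, so it does not show that Corollary 1 is optimal.
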